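# A SHORT PROOF OF THE REGRET GUARANTEE OF SSC-UCB FOR NESTED LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit `SSC-UCB`, an algorithm of Anonymous (2026) for choosing among nested linear contextual bandit models. Its main theorem gives three regret bounds: a gap-free bound, a bound that uses the subspace gap, and a bound for irrelevant contexts. We derive all three from one inequality, keeping the algorithm, the assumptions and the logarithmic factors. A single moment generating function controls both the rewards and the sample counts of the competing learners, and a single deterministic estimate covers every period between restarts. The proof is self-contained apart from Hoeffding's lemma and the matrix Chernoff bound. It also gives slightly more, since the power $m_n^{3/2}$ of the number of candidate models drops to $m_n$.

## 1 INTRODUCTION

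A learner that acts on side information seldom knows how much of that information matters. In the model considered here, arm $i\in[K]$ shows a context $\boldsymbol\alpha_{i,t}\in\mathbb R^d$ in round $t$ and pays

$$g_{i,t}=\mu_i+\langle\boldsymbol\theta^*,\boldsymbol\alpha_{i,t}\rangle+\eta_{i,t}.\tag{1}$$

The learner is given a chain of subspaces and would like its regret to depend on the smallest one that contains $\boldsymbol\theta^*$.

Anonymous (2026) proposed `SSC-UCB` for this task. It screens the subspaces using uniform exploration, runs one SupLinUCB learner for each survivor, and deletes learners whose rewards fall behind. Their Theorem 4, which we call the *original theorem*, bounds its regret. Together with their lower bound, it shows that the algorithm is minimax optimal up to logarithms when the relevant dimension is at most $K$. This paper gives a simpler proof of that theorem.

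**Contributions.**

- We prove one regret inequality (Theorem 1) that implies all three parts of the original theorem.
- We replace three concentration arguments by one elementary calculation (Lemma 4). We also remove the case analysis over types of epochs and the accounting for unfinished phases (Lemma 5).
- We show that restarts cost only a constant factor in the leading term, which saves a factor $\sqrt{m_n}$ in one term of the gap-free bound.

## 2 RELATED WORK

**Linear contextual bandits.** The layered construction behind SupLinUCB and its independence property are due to Auer (2002) and Chu et al. (2011). The deletion rule of `SSC-UCB` contains an explicit constant, so their regret bounds cannot simply be quoted. Lemma 3 proves what is needed. It follows Lemma 6 of Anonymous (2026), including their way of summing over layers, and we claim no novelty for it. The Gaussian integral in Lemma 1 is the fixed-design case of the method of mixtures (Abbasi-Yadkori et al., 2011); see also Hsu et al. (2012).

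**Model selection by comparing rewards.** Model selection under Equation (1) goes back to Chatterji et al. (2020). The principle that a surviving learner cannot be much worse than a well-specified one comes from regret balancing and elimination (Pacchiano et al., 2020); see also Cutkosky et al. (2020). Theorem 1 has the same shape as the bound of Pacchiano et al. (2020) for i.i.d. contexts and a deterministic schedule without restarts. Random schedules with restarts appear in Pacchiano et al. (2022). These results concern other algorithms and are not used here.

**The original analysis.** The closest work is Appendix D of Anonymous (2026), the only earlier proof that we know. From it we keep the outline of the analysis of the parameter test, the reference candidate, the prolongation of an epoch without deletions, and the use of the average optimal reward as a common benchmark.

## 3 PROBLEM SETUP AND GOALS

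In Equation (1), $|\mu_i|\le1$, $\|\boldsymbol\theta^*\|\le1$ and $\|\boldsymbol\alpha_{i,t}\|\le1$. The noises are independent, centered and $\sigma$-sub-Gaussian. The contexts, the noises and the algorithm's randomization are independent of one another. We fix $\delta\in(0,1)$ and take $K\ge2$, since a single arm has no regret.

**Assumption 1.** Contexts are independent across rounds and arms, with mean zero and covariance $\boldsymbol\Sigma_c\succeq\rho_{\min}\boldsymbol I_d$, where $\rho_{\min}>0$.

The contexts need not be identically distributed. With $A_t$ the arm played, the regret is

$$R_n=\sum_{t=1}^n\big(f_t-\mu_{A_t}-\langle\boldsymbol\theta^*,\boldsymbol\alpha_{A_t,t}\rangle\big),\qquad f_t=\max_i\big(\mu_i+\langle\boldsymbol\theta^*,\boldsymbol\alpha_{i,t}\rangle\big)\in[-2,2].$$

Each summand lies in $[0,4]$.

**Definition 1 (Levels).** The known subspaces are $\{0\}=V_0\subsetneq\dots\subsetneq V_L=\mathbb R^d$. Put $d_j=\dim V_j$ and $p_j=K+d_j$. Level $j$ is *exact* if $\boldsymbol\theta^*\in V_j$ and *underfit* otherwise. Let $\ell^*$ be the smallest exact level and $p_*=p_{\ell^*}$. The gap is $\gamma=\operatorname{dist}(\boldsymbol\theta^*,V_{\ell^*-1})\in(0,1]$, with the convention $\gamma=1$ when $\ell^*=0$.

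Level $j$ uses the features $(\boldsymbol e_i,\boldsymbol U_j^\top\boldsymbol\alpha_{i,t})\in\mathbb R^{p_j}$, where the columns of $\boldsymbol U_j$ are an orthonormal basis of $V_j$. These features have squared norm at most $2$. At an exact level the mean reward is linear in them, with a parameter of squared norm at most $K+1$. Put $\lambda=1/(K+1)$. For data $(\boldsymbol x_\tau,y_\tau)$, the design matrix and the ridge estimate are

$$\boldsymbol G=\lambda\boldsymbol I+\sum_\tau\boldsymbol x_\tau\boldsymbol x_\tau^\top,\qquad\widehat{\boldsymbol\vartheta}=\boldsymbol G^{-1}\sum_\tau y_\tau\boldsymbol x_\tau.$$

Our goal is to bound $R_n$ in terms of the quantities used in the original theorem. With $\widetilde\rho=\min\{1/K,\rho_{\min}\}$, these are

$$\Gamma_n=(K+d)\log\Big(1+\frac{2n(K+1)}{K+d}\Big),\qquad\overline\beta_n=1+\sigma\sqrt{2\log(4/\delta)+\Gamma_n},$$

$$\mathsf A_n=\frac{16}{\widetilde\rho}\max\Big\{\overline\beta_n^2,\ \log\frac{4(K+d)n(n+1)}\delta\Big\},\qquad\Phi_n=(1+\sigma)\log\frac{64K(n+1)^2}\delta.$$

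We write $X\lesssim Y$ when $X\le CY$ for a universal constant $C$.

## 4 WHY A SHORTER PROOF IS POSSIBLE

Each phase of `SSC-UCB` explores for $E$ rounds and then exploits for $H=E^2/K$ rounds. Deletions cut the exploitation block into *epochs*. Three observations shorten the analysis.

First, the original proof controls a learner's statistics in three steps: sampling without replacement given its count, a noise bound given its rounds, and a binomial bound for the count. This conditioning can be avoided. The joint moment generating function of the count and the centered reward is bounded by that of a compound Poisson pair, and every tail bound we need can be read from it.

Second, the original proof follows every prefix of every phase and handles rarely sampled learners by truncation (its Equations (24), (26) and (30)–(32)). But regret only grows with time, so an unfinished block can be charged in full. Over a full block, the identity $E^2=KH$ absorbs the additive errors in the counts.

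Third, the original proof treats epochs with only exact learners separately from the others (its Equations (25) and (27)–(29)). Both kinds are governed by the smallest active dimension $b$. If $r$ underfit learners are active, then $b\le2^{1-r}p_*$. Every deletion lowers $r$, so the leading costs of the epochs form a geometric series.

## 5 ALGORITHM

We restate the algorithm of Anonymous (2026) in our notation.

**Algorithm 1 (`SSC-UCB`).** In phase $s=1,2,\dots$ do the following.

1. Set $E_s=K2^{s-1}$, $H_s=K4^{s-1}$, $\zeta_s=\delta/(16H_s^2)$ and $u_s=\log(1/\zeta_s)$. The *candidates* are
$$\mathcal J_s=\big\{\max\{j:p_j\le2^qK\}:q=0,\dots,s-1\big\}.$$
2. Play $E_s$ uniformly random arms. From these rounds alone, compute $\boldsymbol G$ and the ridge estimate for the features $(\boldsymbol e_i,\boldsymbol\alpha_{i,t})$. Call its last $d$ coordinates $\widehat{\boldsymbol\theta}_s$.
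3. Level $j$ *passes* if $\operatorname{dist}(\widehat{\boldsymbol\theta}_s,V_j)\le r_s$, where
$$r_s=\frac{1+\sigma\sqrt{2\log(8E_s/\delta)+\Gamma_{E_s}}}{\sqrt{\lambda_{\min}(\boldsymbol G)}}.$$
The active set $\mathcal I$ consists of $\max\mathcal J_s$ and the candidates that pass.
4. Begin an epoch: give each $j\in\mathcal I$ a fresh SupLinUCB learner with parameters $(H_s,\zeta_s)$, and set $N_j=S_j=0$.
5. In each of $H_s$ rounds, draw $j\in\mathcal I$ with probability $q_j\propto1/(K+p_j)$. Learner $j$ plays and is updated. Add $1$ to $N_j$ and the reward to $S_j$. Among learners with positive counts, delete every $j$ such that
$$\frac{S_j}{N_j}+w_j<\max_i\Big(\frac{S_i}{N_i}-c_i\Big),\qquad w_j=24(1+\sigma)u_s\sqrt{\frac{p_j}{N_j}},\quad c_j=4(1+\sigma)\sqrt{\frac{u_s}{N_j}}.$$
After a deletion, apply Step 4 to the survivors and continue the block.

**SupLinUCB with parameters $(H,\zeta)$.** The learner keeps separate data in $Y=1+\lceil\log_2(H+1)\rceil$ layers and uses the coefficient $a=1+\sigma\sqrt{2\log(2KHY/\zeta)}$. A call starts at layer $v=1$ with all arms. The data of layer $v$ give an arm with feature $\boldsymbol x_i$ the width $\omega_i=a\|\boldsymbol x_i\|_{\boldsymbol G^{-1}}$ and the index $\langle\boldsymbol x_i,\widehat{\boldsymbol\vartheta}\rangle+\omega_i$. The first applicable rule is used on the remaining arms.

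- (i) If all widths are at most $H^{-1/2}$, play an arm of largest index and store nothing.
- (ii) If all widths are at most $2^{-v}$, keep the arms whose index is within $2^{1-v}$ of the largest and move to layer $v+1$.
- (iii) Otherwise, play the first arm with $\omega_i>2^{-v}$ and store the observation in layer $v$.

A call ends by layer $Y$, because $2^{-Y}\le H^{-1/2}$.

Let $m_n$ be the maximum of $|\mathcal J_s|$ over the phases that have entered Step 5 by round $n$, or $1$ if there are none. Put

$$\kappa_*=\lceil\log_2(p_*/K)\rceil,\qquad k_n=\min\{m_n,\kappa_*\}.$$

The following theorem is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, `SSC-UCB` satisfies for all $n\ge1$*

$$R_n\lesssim\Phi_n\left[m_n\sqrt{p_*n}+\sqrt{k_n}\,\frac{p_*}K\min\Big\{\sqrt{Kn},\ \frac{\mathsf A_n}{\gamma^2}\Big\}\right].\tag{2}$$

**Remark 1 (The original theorem).** Use $k_n\le m_n$ and take either entry of the minimum, or note that $k_n=0$ when $\ell^*=0$. On the same event, this gives

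$$\begin{aligned}
R_n&\lesssim\Phi_n\big[\sqrt{m_n}\,p_*\sqrt{n/K}+m_n\sqrt{p_*n}\big]&&\text{for every }\ell^*,\\
R_n&\lesssim m_n\Phi_n\sqrt{p_*n}+\Phi_n\frac{\sqrt{m_n}\,p_*}K\cdot\frac{\mathsf A_n}{\gamma^2}&&\text{for }\ell^*\ge1,\\
R_n&\lesssim m_n\Phi_n\sqrt{Kn}&&\text{for }\ell^*=0.
\end{aligned}$$

These imply Equations (5), (6) and (7) of Anonymous (2026), respectively. Their first bound has $m_n^{3/2}\sqrt{p_*n}$ in place of $m_n\sqrt{p_*n}$. Their second has the additional term $\Phi_nm_n^{3/2}\sqrt{p_*/K}\,\mathsf A_n/\gamma^2$. The third is identical.

## 6 LIMITATIONS

The original theorem asserts a universal constant, and its proof yields the value $128$. We do not track this final constant. We do not revisit the other algorithm or the lower bounds of Anonymous (2026). The polynomial gap between their upper and lower bounds for $d_{\ell^*}\gg K$ remains.

## 7 CONCLUSION

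The three guarantees of `SSC-UCB` are cases of one inequality. Its first term pays for running several learners at once. Its second pays for underfit learners and stops growing once exploration resolves the subspace gap.

## A PROOF OF THEOREM 1

Until the final summation, fix a phase $s$ and drop the subscript from $E,H,\zeta,u$. Put $\phi=(1+\sigma)u$. The definitions give

$$E^2=KH,\qquad2\le K\le E\le H,\qquad u\ge2\log(4H)>4.$$

The sequence $\mathsf A_n$ is nondecreasing. Since $K\widetilde\rho\le1$ and $d\widetilde\rho\le\operatorname{tr}\boldsymbol\Sigma_c\le1$, it satisfies $\mathsf A_n\ge16/\widetilde\rho\ge K+d\ge p_*$.

**Lemma 1 (Fixed design).** *Let $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^p$ be deterministic with $\|\boldsymbol x_\tau\|^2\le2$. Let $y_\tau=\langle\boldsymbol\vartheta,\boldsymbol x_\tau\rangle+\eta_\tau$, where $\lambda\|\boldsymbol\vartheta\|^2\le1$ and the $\eta_\tau$ are independent, centered and $\sigma$-sub-Gaussian. Then*

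$$\Gamma:=\log\det(\boldsymbol G/\lambda)\le p\log\Big(1+\frac{2N}{\lambda p}\Big).$$

*For fixed $\boldsymbol x$ and $\varepsilon\in(0,1)$, each of the following has probability at least $1-\varepsilon$:*

$$\text{(a)}\quad|\langle\boldsymbol x,\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta\rangle|\le\big(1+\sigma\sqrt{2\log(2/\varepsilon)}\big)\|\boldsymbol x\|_{\boldsymbol G^{-1}},$$

$$\text{(b)}\quad\|\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|_{\boldsymbol G}\le1+\sigma\sqrt{2\log(1/\varepsilon)+\Gamma}.$$

*Proof.* The bound on $\Gamma$ is the AM–GM inequality for the eigenvalues. With $\boldsymbol\xi=\sum_\tau\eta_\tau\boldsymbol x_\tau$, we have $\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta=\boldsymbol G^{-1}(\boldsymbol\xi-\lambda\boldsymbol\vartheta)$. The bias satisfies $\|\lambda\boldsymbol\vartheta\|_{\boldsymbol G^{-1}}\le1$, which accounts for the term $1$ in both claims. We may assume $\sigma>0$. For every $\boldsymbol z$,

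$$\mathbb E\exp\big(\langle\boldsymbol z,\boldsymbol\xi\rangle/\sigma-\|\boldsymbol z\|_{\boldsymbol G}^2/2\big)\le\exp(-\lambda\|\boldsymbol z\|^2/2).$$

Taking $\boldsymbol z$ proportional to $\boldsymbol G^{-1}\boldsymbol x$ shows that $\langle\boldsymbol x,\boldsymbol G^{-1}\boldsymbol\xi\rangle$ is $\sigma\|\boldsymbol x\|_{\boldsymbol G^{-1}}$-sub-Gaussian, which gives (a). Integrating over $\boldsymbol z\in\mathbb R^p$ gives $\mathbb E\exp\big(\|\boldsymbol\xi\|_{\boldsymbol G^{-1}}^2/(2\sigma^2)\big)\le e^{\Gamma/2}$, and Markov's inequality gives (b). □

**Lemma 2 (Parameter test).** *With probability at least $1-\delta/(4E)$, every exact level passes and, if $E\ge\mathsf A_E/\gamma^2$, no underfit level passes.*

*Proof.* The exploration design is independent of the noise. By Lemma 1(b), $\|\widehat{\boldsymbol\theta}_s-\boldsymbol\theta^*\|\le r_s$ except with probability $\delta/(8E)$. On this event exact levels pass, and an underfit level can pass only if $\gamma\le2r_s$.

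Suppose $E\ge\mathsf A_E/\gamma^2$. The outer products of the exploration features are independent, have norm at most $2$, and have mean $\operatorname{diag}(\boldsymbol I_K/K,\boldsymbol\Sigma_c)\succeq\widetilde\rho\boldsymbol I$. By Lemma 7, $\lambda_{\min}(\boldsymbol G)>E\widetilde\rho/2$ except with probability $(K+d)e^{-E\widetilde\rho/16}\le\delta/(8E)$. Since $p\log(1+y/p)$ increases with $p$, we have $\Gamma_E\ge2\log(2E)$. The numerator of $r_s$ is therefore at most $\sqrt2\,\overline\beta_E$, and

$$r_s^2<\frac{4\overline\beta_E^2}{E\widetilde\rho}\le\frac{\mathsf A_E}{4E}\le\frac{\gamma^2}4.\qquad\square$$

**Lemma 3 (An exact learner).** *Fix the contexts and a set of at most $H$ rounds on which a fresh SupLinUCB learner at an exact level $j$ is called. With probability at least $1-\zeta$, for every $h$, its first $h$ calls have regret at most $22.5\,\phi\sqrt{p_jh}$.*

*Proof.* Take independent copies $0,1,\dots,Y$ of the noise array. Let a call read copy $v$ if it is stored in layer $v$, and copy $0$ if it is not stored. The layer and the arm are chosen before the noise is read, so the law of the process is unchanged.

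The choice among rules (i)–(iii), and the arm stored by rule (iii), depend only on the remaining arms and their widths. Rule (ii) at layer $v$ additionally uses copy $v$. By induction on $v$, the calls that reach layer $v$, their remaining arms, and the features stored there are functions of copies $1,\dots,v-1$. Conditioning on those copies makes Lemma 1(a) applicable to layer $v$. A union bound with $\varepsilon=\zeta/(KHY)$ shows that, with probability at least $1-\zeta$, every index exceeds its arm's mean by an amount in $[0,2\omega_i]$.

On this event, rule (ii) keeps an optimal arm, and it keeps only arms of regret at most $4\cdot2^{-v}$. A call stored in layer $v$ therefore costs at most $8\cdot2^{-v}$, which is trivial for $v=1$. A call ended by rule (i) costs at most $2/\sqrt H$.

Let $h_v$ of the first $h$ calls be stored in layer $v$. Each raises that layer's $\log\det(\boldsymbol G/\lambda)$ by at least $\log(1+4^{-v}/a^2)\ge4^{-v}/(a^2+1)$. Since $\lambda p_j\ge2/3$, Lemma 1 bounds the total increase by $p_j\log(1+3H)\le p_ju/2$. Moreover, $2KHY\le4H^3\le e^{3u/2}$, so $a\le1+\sigma\sqrt{5u}$ and $a^2+1\le5u(1+\sigma)^2$. Thus $h_v\le B4^v$ with $B=\frac52\phi^2p_j$. Writing $y_v=2^{-v}h_v\le B2^v$, we get

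$$\Big(\sum_vy_v\Big)^2=\sum_vy_v\Big(y_v+2\sum_{v'<v}y_{v'}\Big)\le\sum_vy_v\cdot3B2^v\le3Bh.$$

The regret is at most $2\sqrt h+8\sqrt{3Bh}\le(0.5+22)\phi\sqrt{p_jh}$. □

To study an epoch, condition on the whole context sequence and on the history before the epoch. Prolong the epoch to $H$ rounds by switching off deletions, so that the real epoch is an initial segment. Number these rounds from $1$. After $t$ of them, let $R^{(j)}$ be the regret of learner $j$, and put $\bar f_t=t^{-1}\sum_{\tau\le t}f_\tau$. With $j_\tau$ the learner drawn in round $\tau$, define

$$D_j=S_j+R^{(j)}-N_j\bar f_t=\sum_{\tau\le t:\ j_\tau=j}\big(f_\tau-\bar f_t+\eta_{A_\tau,\tau}\big).$$

**Lemma 4 (Sampling).** *For each active $j$, with conditional probability at least $1-\zeta$, all $t\le H$ satisfy*

$$\tfrac12q_jt-2u\le N_j\le2q_jt+2u,\qquad|D_j|\le4(1+\sigma)\sqrt{uN_j}.$$

*Proof.* Fix $t$ and real numbers $x,z$. The variable $e^{xD_j+zN_j}$ is a product over rounds. Given the earlier rounds, the factor of round $\tau$ has expectation at most the deterministic number

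$$1+q_j\big(e^{z+x(f_\tau-\bar f_t)+\sigma^2x^2/2}-1\big).$$

Multiply these bounds using $1+y\le e^y$. Lemma 6, applied to a uniformly chosen $f_\tau$, gives $\sum_{\tau\le t}e^{x(f_\tau-\bar f_t)}\le te^{2x^2}$. Hence

$$\mathbb E\,e^{xD_j+zN_j}\le\exp\Big(q_jt\big(e^{z+2(1+\sigma)^2x^2}-1\big)\Big).\tag{3}$$

Take $x=0$ and $z=\pm1$. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, Markov's inequality shows that each bound on $N_j$ fails with probability at most $e^{-2u}=\zeta^2$.

Next, for $1\le h\le t$, take $x=\pm\sqrt{u/h}/(1+\sigma)$ and $z=-2u/h$. The right side of (3) is then $1$. If $N_j=h$ and $\pm D_j>4(1+\sigma)\sqrt{uh}$, the exponent on the left exceeds $2u$. Each such event therefore has probability at most $\zeta^2$.

The total failure probability is at most $H(2+2H)\zeta^2\le4H^2\zeta^2\le\zeta$. □

**Lemma 5 (One phase).** *With probability at least $1-\delta/E$, the complete exploitation block of phase $s$ has regret*

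$$\lesssim\phi\left[|\mathcal J_s|\sqrt{p_*H}+\mathbb 1\{E<\mathsf A_E/\gamma^2\}\sqrt{\min\{|\mathcal J_s|,\kappa_*\}}\ \frac{p_*E}K\right].$$

*Proof.* If $u>E$, the trivial bound $4H\le4E\sqrt H\le4\phi\sqrt H$ suffices. If $p_*>E$, then $\kappa_*\ge1$, the indicator equals $1$, and $4H\le4p_*E/K$ suffices. So assume $u\le E$ and $p_*\le E$.

*The good event.* The learner attaining the maximum in Step 5 is never deleted, so there are at most $|\mathcal J_s|\le s$ epochs. Apply Lemma 2. At the start of each epoch, apply Lemma 4 to every active learner and Lemma 3 to every exact one. For Lemma 3, condition also on the draws of the prolonged epoch, which are independent of the noise. Since $s^2\le H$, the total failure probability is at most $\delta/(4E)+2s^2\zeta\le\delta/E$. The rest of the proof is deterministic.

*Exact learners survive.* Lemma 4 says that $|D_j|\le N_jc_j$. Since $up_j\ge8$, we have $c_j\le w_j/16$, so Lemma 3 gives $R^{(j)}\le N_j(w_j-c_j)$ for exact $j$. Thus, whenever $N_j>0$,

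$$\frac{S_j}{N_j}-c_j\le\bar f_t-\frac{R^{(j)}}{N_j}\le\bar f_t\quad\text{for all }j,\qquad\bar f_t\le\frac{S_j}{N_j}+w_j\quad\text{for exact }j.\tag{4}$$

In particular, no exact learner is deleted.

*The candidates.* Call $\lceil\log_2(p_j/K)\rceil$ the *rank* of level $j$. The set $\mathcal J_s$ consists of the largest level of each rank that occurs below $s$. So candidates have distinct ranks and $p_j\le E$. Because $p_*\le E$, there is a candidate $\star$ of rank $\kappa_*$. It is exact, it is active throughout the block, and $p_*\le p_\star<2p_*$. The underfit candidates are those of smaller rank.

Consider an epoch with $r$ underfit active learners, and let $b=\min_{j\in\mathcal I}p_j$. Distinctness of ranks gives $b\le K2^{\kappa_*-r}$. It also shows that the other active dimensions exceed $b,2b,4b,\dots$ in turn, so $\sum_{j\in\mathcal I}1/(K+p_j)$ lies between $1/(2b)$ and $3/b$. Therefore

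$$b\le2^{1-r}p_*,\qquad\frac b{6p_j}\le q_j\le\frac{2b}{p_j}.\tag{5}$$

*One epoch.* We claim that an epoch of length $T$ has regret

$$\lesssim\phi\Big(|\mathcal J_s|\sqrt{bH}+p_*\sqrt{T/b}\Big).\tag{6}$$

Its last round costs at most $4$, so consider the first $t=T-1$ rounds. If $q_\star t\le8u$, they cost at most $4t\le4\sqrt{8ut/q_\star}$, which is covered by the second term of (6). Otherwise $N_\star\ge q_\star t/4>0$. Nothing is deleted after round $t$, so (4) and the deletion rule give, for every $j$ with $N_j>0$,

$$\frac{R^{(j)}}{N_j}\le\bar f_t-\frac{S_j}{N_j}+c_j\le\Big(\frac{S_\star}{N_\star}+w_\star\Big)-\Big(\frac{S_\star}{N_\star}-c_\star-w_j\Big)+c_j\le2w_j+2w_\star.$$

Multiplying by $N_j$ and summing bounds the regret by

$$48\phi\Big(\sum_j\sqrt{p_jN_j}+t\sqrt{p_\star/N_\star}\Big).$$

By Lemma 4, Equation (5) and $p_ju\le E^2=KH$,

$$p_jN_j\le4bt+2KH\le6bH,\qquad t\sqrt{p_\star/N_\star}\le2p_\star\sqrt{6t/b}.$$

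This proves (6).

*All epochs.* The number $r$ strictly decreases from one epoch to the next. By (5), the first terms of (6) therefore sum to at most

$$\phi|\mathcal J_s|\sqrt{p_*H}\sum_{r\ge0}2^{(1-r)/2}\lesssim\phi|\mathcal J_s|\sqrt{p_*H}.$$

Let $k$ be the initial value of $r$. At most one epoch has $r=0$, and there $b\ge p_*$. There are at most $k$ other epochs, with $b\ge K$ and total length at most $H$. By Cauchy–Schwarz, the second terms of (6) sum to at most

$$\phi\big(\sqrt{p_*H}+p_*\sqrt{kH/K}\big)=\phi\big(\sqrt{p_*H}+\sqrt k\,p_*E/K\big).$$

Finally, $k\le\min\{|\mathcal J_s|,\kappa_*\}$. If $E\ge\mathsf A_E/\gamma^2$, then $k=0$, because no underfit level passes and $\max\mathcal J_s\ge\star$ is exact. □

**Proof of Theorem 1.** Lemma 5 holds in all phases except with probability $\sum_s\delta/E_s=2\delta/K\le\delta$. Work on this event and fix $n$. If exploitation has not begun, then $n\le K$ and $R_n\le4\sqrt{Kn}$.

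Otherwise, let $S$ be the last phase to have entered Step 5. Then $E_S\le n$. Also $H_S\le4n$, because either $H_S=K\le n$ or a block of length $H_S/4$ has been completed. Hence $E_S\le2\sqrt{Kn}$, and every $s\le S$ satisfies

$$|\mathcal J_s|\le m_n,\qquad\mathsf A_{E_s}\le\mathsf A_n,\qquad(1+\sigma)u_s\le(1+\sigma)\log(256n^2/\delta)\le2\Phi_n.$$

Exploration costs at most $4\sum_{s\le S+1}E_s\le32\sqrt{Kn}$. Since each round has nonnegative regret, we may charge exploitation blocks $1,\dots,S$ in full using Lemma 5. Both resulting sums are geometric:

$$\sum_{s\le S}\sqrt{H_s}\le4\sqrt n,\qquad\sum_{s\le S:\ E_s<\mathsf A_n/\gamma^2}E_s\le2\min\Big\{2\sqrt{Kn},\ \frac{\mathsf A_n}{\gamma^2}\Big\}.$$

Substituting them gives (2). □

## B TECHNICAL INEQUALITIES

The proof quotes the following two published results.

**Lemma 6 (Hoeffding, 1963).** *If a random variable $X$ takes values in an interval of length $l$, then $\mathbb Ee^{x(X-\mathbb EX)}\le e^{x^2l^2/8}$ for all real $x$.*

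**Lemma 7 (Matrix Chernoff; Tropp, 2012, Corollary 5.2 with deviation $1/2$).** *Let $\boldsymbol X$ be a finite sum of independent positive semidefinite $p\times p$ matrices, each of operator norm at most $R$. If $\mathbb E\boldsymbol X\succeq\nu\boldsymbol I$ with $\nu>0$, then*

$$\Pr\big(\lambda_{\min}(\boldsymbol X)\le\nu/2\big)\le p\,(2/e)^{\nu/(2R)}\le p\,e^{-\nu/(8R)}.$$
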